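# The number of components in mixtures of asymmetric Laplace regressions fitted to smooth data

Claude

*Autonomous unpublished manuscript*

## Abstract

Shifted asymmetric Laplace (SAL) cluster-weighted models, and their contaminated versions, were proposed partly to prevent a skewed cluster from being split into several components. This paper determines how many components these models themselves use when the data lack the Laplace peak. Let $d$ be the larger of the numbers of covariates and responses. The true density is assumed to satisfy boundedness, smoothness and moment conditions, and to be approximable by Gaussian mixtures faster than any power of their order. Gaussian, contaminated Gaussian and $t$ clusters qualify, as do SAL clusters observed with Gaussian measurement error. The smallest squared Hellinger error of $G$ unrestricted components is shown to be $G^{-s+o(1)}$, where $s=4,3,2$ for $d=1,2,3$ and $s=2/(d-2)$ for $d\ge4$. For $d=2,3$ this rate is attained by increasingly elongated components, and spherical ones cannot attain it even for a spherical Gaussian target. From $n$ observations, the fitted number of components is then $n^{\gamma+o(1)}$, where $\gamma=1/5,1/4,1/3$ for $d=1,2,3$ and $\gamma=1-2/d$ for $d\ge4$. This is proved for mixtures of finite mixtures and Dirichlet process mixtures whose component prior has polynomial tails, and for constrained maximum likelihood with a large enough multiple of the BIC penalty. For the ordinary AIC and BIC, under the same constraints, the lower bound is proved.

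## 1. Introduction

Model-based clustering reads the components of a fitted mixture as groups in the population. That reading is only useful if a modest error in the assumed shape of a group does not greatly change the number of components.

When some variables are responses and others are random covariates, a standard choice is the cluster-weighted model (CWM) of Gershenfeld (1997). Otto et al. (2025) built CWMs from the shifted asymmetric Laplace (SAL) distribution (Franczak et al., 2014) and its contaminated extension (Morris et al., 2019), obtaining the SALCWM and the cSALCWM. One of their reasons is that a symmetric model, such as the contaminated Gaussian CWM of Punzo and McNicholas (2017), may spend several components on one skewed cluster. They compare models and numbers of components by the BIC.

The SAL distribution, however, imposes a peak along with its skewness. Its density has a cusp in one dimension and a pole in higher dimensions, and no parameter removes either. What happens when the data have no such peak?

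Earlier work gives a qualitative answer. Cai et al. (2021) proved, under identifiability and regularity conditions, that the posterior number of components of a misspecified finite mixture diverges. They gave no rate, and conjectured divergence for Dirichlet process mixtures. Nguyen and Nguyen (2025) treated information criteria under misspecification with a bounded number of components. Guha et al. (2021) studied the mixing measure in misspecified Gaussian and Laplace location mixtures.

Quantitative results mostly concern kernels of one fixed shape. Gao and van der Vaart (2016) approximated univariate Laplace location mixtures with squared Hellinger error $O(G^{-3})$, and obtained the upper bound $(\log n/n)^{3/8}$ on posterior contraction. Ma et al. (2024) found the best approximation rates for Gaussian location mixtures. DeVore and Ron (2010) studied signed combinations of shifts of a kernel that inverts a differential operator. In a CWM the weights are positive, and every component has its own scale matrices, skewness and regression coefficients. I know of no matching upper and lower bounds for the SAL family in this setting.

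This paper makes two contributions. First, it finds the exact exponent of the approximation error of the SALCWM and cSALCWM in every dimension, for the smooth densities specified in Section 2.3. Second, for the priors and penalties specified in Sections 4 and 5, it finds the exact exponents of the fitted number of components and of the estimation error. Table 1 collects the results.

**Table 1.** Rates, up to $o(1)$ in the exponent, where $d$ is the larger of the covariate and response dimensions.

| $d$ | 1 | 2 | 3 | 4 | $d\ge5$ |
|---|---|---|---|---|---|
| Best squared Hellinger error | $G^{-4}$ | $G^{-3}$ | $G^{-2}$ | $G^{-1}$ | $G^{-2/(d-2)}$ |
| Fitted number of components | $n^{1/5}$ | $n^{1/4}$ | $n^{1/3}$ | $n^{1/2}$ | $n^{1-2/d}$ |
| Hellinger error of the fit | $n^{-2/5}$ | $n^{-3/8}$ | $n^{-1/3}$ | $n^{-1/4}$ | $n^{-1/d}$ |

Section 2 recalls the models and states the assumptions. Section 3 gives the approximation theorem, followed by comparisons with spherical and Gaussian components. Sections 4 and 5 treat maximum likelihood and Bayesian estimation, Section 6 considers measurement error, and Section 7 concludes. All proofs are in Appendix A.

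## 2. Required background

### 2.1. Shifted asymmetric Laplace distribution and its contaminated version

Let $\phi(\cdot;\mu,\Sigma)$ be the Gaussian density. The SAL density on $\mathbb R^d$ with location $\mu$, positive definite scale matrix $\Sigma$ and skewness $\alpha$ is

$$f_{\rm SAL}(w;\mu,\Sigma,\alpha)=\int_0^\infty e^{-v}\phi(w;\mu+v\alpha,v\Sigma)\,dv. \tag{1}$$

With $A=2+\alpha^\top\Sigma^{-1}\alpha$ and $B=(w-\mu)^\top\Sigma^{-1}(w-\mu)$, it equals

$$\frac{2\exp\{(w-\mu)^\top\Sigma^{-1}\alpha\}}{(2\pi)^{d/2}|\Sigma|^{1/2}}\Big(\frac BA\Big)^{(2-d)/4}K_{1-d/2}\big(\sqrt{AB}\big), \tag{2}$$

where $K$ is the modified Bessel function (Kotz et al., 2001). We call $\mu$ the *pole*, also when $d=1$, and call the density *unskewed* if $\alpha=0$.

By (1), the projection on a unit vector $e$ is univariate SAL. Its density is an exponential function, and hence convex, on each side of $e^\top\mu$. Its maximum is

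$$\{(e^\top\alpha)^2+2e^\top\Sigma e\}^{-1/2}. \tag{3}$$

For $\delta\in(0,1)$ and $\eta>1$, the contaminated SAL density is

$$(1-\delta)f_{\rm SAL}(w;\mu,\Sigma,\alpha)+\delta f_{\rm SAL}(w;\mu,\eta\Sigma,\sqrt\eta\,\alpha).$$

### 2.2. The cluster-weighted models

Let $W=(X,Y)$, with $d_X\ge1$ covariates and $d_Y\ge1$ responses, and put $x^*=(1,x)$. The SALCWM with $G$ components has density $q=\sum_{g=1}^G\pi_gf_{\theta_g}$, where $\pi$ is a probability vector and

$$f_\theta(x,y)=f_{\rm SAL}(x;\mu,\Sigma_X,\alpha_X)\,f_{\rm SAL}(y;\beta^\top x^*,\Sigma_Y,\alpha_Y).$$

In the cSALCWM, each factor is contaminated and has its own $(\delta,\eta)$. In either model $\theta$ ranges over an open subset $\Theta$ of a Euclidean space. Define its *size* by

$$S(\theta)=2+|\theta|+1/\operatorname{dist}(\theta,\partial\Theta).$$

From now on,

$$d=\max(d_X,d_Y),\qquad s=\begin{cases}5-d,&d\le3,\\ 2/(d-2),&d\ge4,\end{cases}\qquad \gamma=\frac1{1+s}.$$

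### 2.3. The data-generating density

Two conditions on the true density $p$ are used.

**(C1)** The density $p$ and its $X$-marginal are bounded, the weak derivatives of $p$ up to order three are integrable, and $\mathrm E|W|^\iota<\infty$ for some $\iota>0$.

**(C2)** For every $r>0$, the $L^1$ distance from $p$ to the Gaussian mixtures with $M$ components is $O(M^{-r})$.

Finite Gaussian mixtures satisfy both, and so every Gaussian or contaminated Gaussian CWM does. Further examples appear in Sections 3.2 and 6.

For nonnegative integrable functions write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. Let $E_G(p)$ be the infimum of $H^2(p,q)$ over the densities of the model with at most $G$ components. No restriction is placed on their parameters.

## 3. Approximation error

**Theorem 1.** *For both the SALCWM and the cSALCWM:*

*(a) under (C1), there is $c>0$ such that $E_G(p)\ge cG^{-s}$ for all $G\ge1$;*

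*(b) under (C2), $E_G(p)\le G^{-s+o(1)}$ as $G\to\infty$, and unskewed components suffice.*

*Proof.* See Appendices A.1 and A.2. ∎

There are two obstructions. For $d\ge3$, a component of bounded scale puts mass of order at least $r^2$ within distance $r$ of its pole, whereas a bounded density puts mass $O(r^d)$ there. For $d\le2$, every projection of a SAL mixture is convex between the projected poles, whereas a smooth density is strictly concave somewhere. In dimension two, the sharp exponent comes from combining many projections through the Radon transform.

Theorem 1 also holds for ordinary SAL mixtures on $\mathbb R^d$. The lower bound is Lemma 1 in the appendix. For the upper bound, append an independent Gaussian response and integrate it out.

### 3.1. Comparison with spherical components

The obvious way to approximate a spherical Gaussian is to spread spherical components evenly over it. In dimensions two and three this is not optimal.

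**Proposition 1.** *Let $p$ be Gaussian. Suppose that all components are unskewed and all scale matrices are multiples of the identity, with arbitrary multiples. Then $H^2(p,q)\ge cG^{-4/d}$.*

*Proof.* See Appendix A.3. ∎

Such components have exponent at most $2$ for $d=2$ and $4/3$ for $d=3$, against $3$ and $2$ in Theorem 1. The optimal construction crowds the poles onto a few parallel lines. This leaves a ridge along each line. The ridges are levelled by thinner components with poles on further lines, and the correction is repeated, with all weights kept positive.

Anisotropic kernels are known to help with anisotropic targets (Erb et al., 2019). Here they improve the rate for a smooth, radial target. In the opposite problem, uniform approximation of radial Slater and Matérn profiles by Gaussians, general precision matrices bring no gain (*Sharp Gaussian approximation on the line*, 2026).

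### 3.2. Comparison with Gaussian cluster-weighted models

A linear $t$ CWM has Student $t$ densities in place of the two SAL factors. The next statement is an application of standard moment matching (Ghosal and van der Vaart, 2001).

**Proposition 2.** *Every SALCWM, cSALCWM and linear $t$ CWM density is within $L^1$ distance $t$ of a Gaussian mixture with $O(\log^4(1/t))$ components, as $t\to0$.*

*Proof.* See Appendix A.4. ∎

Linear $t$ CWMs therefore satisfy (C2), and they clearly satisfy (C1). The proposition also shows how unequal the two kinds of misspecification are. For squared Hellinger error $t$, a Laplace cluster costs $O(\log^4(1/t))$ Gaussian components. A Gaussian cluster costs at least $ct^{-1/s}$ Laplace components.

## 4. Maximum likelihood estimation

Let $W_1,\dots,W_n$ be independent with density $p$, and write $\ell_n(q)=\sum_i\log q(W_i)$.

### 4.1. Keeping the likelihood finite

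For $d\ge2$ the likelihood is infinite when a pole meets an observation (Franczak et al., 2014; Fang et al., 2023). Otto et al. (2025) respond by freezing a location once it comes within a small tolerance of the data. We impose a tolerance as a constraint. Put

$$\Delta(\theta,w)=\min(|x-\mu|,\ |y-\beta^\top x^*|).$$

For a constant $a$, call a mixture *admissible* if $G\le n$, $S(\theta_g)\le n^a$ and $\Delta(\theta_g,W_i)\ge n^{-a}$ for all $g$ and $i$. Let $\hat q$, with $\hat G$ components, be a global maximizer of $\ell_n(q)-\lambda_nG$ among admissible mixtures.

The AIC has $\lambda_n=1+\dim\Theta$, and the BIC has $\lambda_n=\frac12(1+\dim\Theta)\log n$.

### 4.2. The selected number of components

**Theorem 2.** *Assume (C1) and (C2), and consider either model. For every sufficiently large fixed $a$ there is a constant $C_0$ with the following properties.*

*(a) If $0\le\lambda_n\le n^{o(1)}$, then $\mathrm P(\hat G\ge n^{\gamma-\varepsilon})\to1$ for every $\varepsilon>0$. This covers the AIC and BIC.*

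*(b) If $C_0\log n\le\lambda_n\le n^{o(1)}$, then, in probability,*

$$\frac{\log\hat G}{\log n}\to\gamma,\qquad \frac{\log H^2(p,\hat q)}{\log n}\to\gamma-1.$$

*Proof.* See Appendices A.5 and A.6. ∎

## 5. Bayesian estimation

Fang et al. (2023) proposed Bayesian estimation as a remedy for the infinite likelihood. The marginal likelihood is almost surely finite, so no tolerance is needed in this section.

Let the component parameters be drawn independently from a fixed density $\varpi$ on $\Theta$ with *polynomial tails*: for some $c,C>0$,

$$\varpi(\theta)\ge S(\theta)^{-C},\qquad \int S(\theta)^c\varpi(\theta)\,d\theta<\infty. \tag{4}$$

An example is $\varpi\propto S^{-C}$ with $C$ large.

In the mixture of finite mixtures (Miller and Harrison, 2018), take the weights to be uniform on the simplex given $G$. Assume $e^{-CG\log(2G)}\le\Pi(G)\le Ce^{-cG}$, which allows geometric and shifted Poisson priors. In the Dirichlet process mixture, take base density $\varpi$ and a fixed concentration parameter.

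**Theorem 3.** *Assume (C1), (C2) and (4), consider either model, and let $\varepsilon>0$.*

*(a) Under the mixture of finite mixtures, the posterior probability that*

$$n^{\gamma-\varepsilon}\le G\le n^{\gamma+\varepsilon}\quad\text{and}\quad n^{\gamma-1-\varepsilon}\le H^2(p,q)\le n^{\gamma-1+\varepsilon}$$

*tends to one in probability.*

*(b) Under the Dirichlet process mixture, the posterior probability that the number of occupied clusters lies in $[n^{\gamma-\varepsilon},n^{\gamma+\varepsilon}]$ tends to one in probability.*

*Proof.* See Appendix A.7. ∎

Part (a) bounds the contraction rate from both sides. For $d\ge3$ it is $n^{-1/d+o(1)}$, even when $p$ is a single Gaussian. For these kernels, priors and densities, part (b) establishes the divergence conjectured by Cai et al. (2021) and gives its exponent.

## 6. Sensitivity analysis

An arbitrarily small departure from the model is enough to produce these rates.

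**Corollary 1.** *Let $W=W_0+\sigma Z$, where $W_0$ follows any SALCWM or cSALCWM, $Z$ is an independent standard Gaussian vector, and $\sigma>0$ is fixed. Then the density of $W$ satisfies (C1) and (C2), so Theorems 1–3 apply.*

*Proof.* Gaussian convolution gives the boundedness and smoothness in (C1), and all moments of $W$ are finite. Convolution contracts the $L^1$ distance and preserves Gaussian mixtures, so Proposition 2 gives (C2). ∎

The exponent depends neither on $\sigma$ nor on the number and separation of the original clusters. Contamination does not change it, because the contaminant has a pole in the same place as the reference density.

## 7. Discussion

Under (C1) and (C2), the number of SAL components selected as in Theorem 2(b) or Theorem 3 grows at a polynomial rate determined by the dimension alone. With one covariate and one response, as in the simulations of Otto et al. (2025), the exponent is $1/5$. With four covariates and two responses, as in their application, it is $1/2$. These are large-sample statements, and they do not contradict a good two-component fit to 202 observations.

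The results have four limitations.

1. The factors hidden in the $o(1)$ terms are not determined.
2. For the ordinary AIC and BIC only the lower bound is proved, so they may select more components.
3. Theorem 2 concerns the constrained global maximizer, which a run of the ECM algorithm need not find.
4. Condition (4) excludes inverse Wishart priors. They strongly penalize the thin components used for $d=2,3$, and it is open whether they change the exponent.

## References

Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Transactions on Information Theory* 37.

Cai, D., Campbell, T. and Broderick, T. (2021). Finite mixture models do not reliably learn the number of components. *International Conference on Machine Learning*. arXiv:2007.04470.

DeVore, R. and Ron, A. (2010). Approximation using scattered shifts of a multivariate function. *Transactions of the American Mathematical Society* 362.

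Erb, W., Hangelbroek, T. and Ron, A. (2019). Anisotropic Gaussian approximation in $L_2(\mathbb R^2)$. arXiv:1910.10319.

Fang, Y., Franczak, B. C. and Subedi, S. (2023). Tackling the infinite likelihood problem when fitting mixtures of shifted asymmetric Laplace distributions. arXiv:2303.14211.

Franczak, B. C., Browne, R. P. and McNicholas, P. D. (2014). Mixtures of shifted asymmetric Laplace distributions. *IEEE Transactions on Pattern Analysis and Machine Intelligence* 36.

Frolov, K. K. (1976). Upper error bounds for quadrature formulas on function classes. *Doklady Akademii Nauk SSSR* 231.

Gao, F. and van der Vaart, A. (2016). Posterior contraction rates for deconvolution of Dirichlet–Laplace mixtures. *Electronic Journal of Statistics* 10.

Gershenfeld, N. (1997). Nonlinear inference and cluster-weighted modeling. *Annals of the New York Academy of Sciences* 808.

Ghosal, S. and van der Vaart, A. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Annals of Statistics* 29.

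Guha, A., Ho, N. and Nguyen, X. (2021). On posterior contraction of parameters and interpretability in Bayesian mixture modeling. *Bernoulli* 27.

Kotz, S., Kozubowski, T. J. and Podgórski, K. (2001). *The Laplace Distribution and Generalizations*. Birkhäuser.

Ma, Y., Wu, Y. and Yang, P. (2024). On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.

Miller, J. W. and Harrison, M. T. (2018). Mixture models with a prior on the number of components. *Journal of the American Statistical Association* 113.

Morris, K., Punzo, A., McNicholas, P. D. and Browne, R. P. (2019). Asymmetric clusters and outliers: mixtures of multivariate contaminated shifted asymmetric Laplace distributions. *Computational Statistics & Data Analysis* 132.

Nguyen, H. D. and Nguyen, T. (2025). Modifications of the BIC for order selection in finite mixture models. arXiv:2506.20124.

Otto, A. F., Bekker, A., Punzo, A., Ferreira, J. T. and Tortora, C. (2025). Mixtures of multivariate linear asymmetric Laplace regressions with multiple asymmetric Laplace covariates. arXiv:2505.05979.

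Punzo, A. and McNicholas, P. D. (2017). Robust clustering in regression analysis via the contaminated Gaussian cluster-weighted model. *Journal of Classification* 34.

Roth, K. F. (1954). On irregularities of distribution. *Mathematika* 1.

*Sharp Gaussian approximation on the line* (2026). arXiv:2612.31705.

Stein, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press.

Ullrich, M. (2017). A Monte Carlo method for integration of multivariate smooth functions. *SIAM Journal on Numerical Analysis* 55.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics* 36.

Walker, S. (2004). New approaches to Bayesian consistency. *Annals of Statistics* 32.

## Appendix A. Proofs

Positive constants $c,C$ may change from line to line. We use that $H$ is a metric, that $H^2$ is jointly convex and decreases under marginalization, and that

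$$\Big|\Big(\int_Aq\Big)^{1/2}-\Big(\int_Ag\Big)^{1/2}\Big|^2\le H^2(g,q)\le\int\min\Big\{|q-g|,\frac{(q-g)^2}{g}\Big\}. \tag{A.1}$$

A cSALCWM component is a mixture of four SALCWM components. A SALCWM component is an $L^1$ limit of cSALCWM components. It therefore suffices to prove Theorem 1 and Propositions 1 and 2 without contamination.

### A.1. Proof of Theorem 1(a)

**Lemma 1.** *Let $g\ge0$ be bounded, integrable and nonzero on $\mathbb R^d$. If $d\le2$, let its weak derivatives up to order three be integrable. There is $c>0$ such that $H^2(g,q)\ge cG^{-s}$ for every $G\ge1$ and every nonnegative combination $q$ of $G$ SAL densities.*

*Proof.* Write $H=H(g,q)$. Since $q-g=(\sqrt q-\sqrt g)^2+2\sqrt g(\sqrt q-\sqrt g)$, every $\Psi\in L^2\cap L^\infty$ satisfies

$$\Big|\int\Psi(q-g)\Big|\le\|\Psi\|_\infty H^2+2\|g\|_\infty^{1/2}\|\Psi\|_2H. \tag{A.2}$$

For $d\le2$ we build $\Psi$ on cells that contain no pole, in the spirit of Roth (1954).

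*Dimension one.* The function $g$ has a $C^2$ version and cannot be convex. Hence $g''\le-c$ on some bounded interval $I$. Divide $I$ into $2G$ open intervals $(u_j,u_j+l)$, where $l=|I|/(2G)$. At least $G$ of them contain no pole, and $q''\ge0$ on these.

Fix a nonzero $\zeta\ge0$ in $C_c^\infty(0,1)$. Let $\psi(u)=\sum_j\zeta''((u-u_j)/l)$, summed over the pole-free intervals. Two integrations by parts give

$$\int\psi(q-g)=l^2\sum_j\int\zeta\Big(\frac{u-u_j}{l}\Big)(q''-g'')\,du\ge cG^{-2}. \tag{A.3}$$

Both norms of $\psi$ in (A.2) are bounded, so $H^2\ge cG^{-4}$.

*Dimension two.* Let $g_e$ and $q_e$ be the projections on a unit vector $e$. The function

$$g_e''(u)=\int_{e^\top w\le u}\partial_e^3g(w)\,dw$$

is jointly continuous in $(e,u)$. Thus $g_e''\le-c$ on a fixed interval $I$, for all $e$ in an arc $\mathcal C$ of length less than $\pi$.

Each $q_e$ is convex between the projected poles. Construct $\psi_e$ as above, which is measurable in $e$, and put

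$$\Psi(w)=\int_{\mathcal C}\psi_e(e^\top w)\,de.$$

Then $\|\Psi\|_\infty\le C$, and (A.3) gives $\int\Psi(q-g)\ge cG^{-2}$.

Fourier inversion and polar coordinates give $\hat\Psi(re)=2\pi\hat\psi_e(r)/|r|$ for $e\in\mathcal C$ and $r\ne0$, with $\hat\Psi=0$ elsewhere. Moreover $\psi_e=l\chi_e'$, where $\chi_e(u)=\sum_j\zeta'((u-u_j)/l)$. By Plancherel's theorem,

$$\|\Psi\|_2^2=\int_{\mathcal C}\int\frac{|\hat\psi_e(r)|^2}{|r|}\,dr\,de\le2\pi l\int_{\mathcal C}\|\psi_e\|_2\|\chi_e\|_2\,de\le\frac CG.$$

Now (A.2) gives $cG^{-2}\le H^2+G^{-1/2}H$, and so $H^2\ge cG^{-3}$.

*Dimension at least three.* Rescale so that $\int g=1$. Since $\|q-g\|_1\le H^2+2H$, we may assume $\|q-g\|_1\le0.1$. Choose a ball $B$ with $\int_Bg\ge0.9$, and put $R=4\operatorname{diam}B$.

By (3), a component with $|\alpha|>R$ or $\|\Sigma\|>R^2$ gives $B$ probability at most $1/4$. The remaining components therefore have total weight at least $0.8-1.1/4>1/2$. For $r\le2R$, restricting (1) to $v\le(r/2R)^2$ shows that each of them puts probability at least $cr^2$ within distance $r$ of its pole.

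Let $A$ be the union of these balls of radius $r$. Then $\int_Aq\ge cr^2$ and $\int_Ag\le CGr^d$. Take $r=c'G^{-1/(d-2)}$ with $c'$ small. By (A.1), $H^2\ge cG^{-2/(d-2)}$, and $2/(d-2)=s$ for all $d\ge3$. ∎

If $d=d_X$, apply Lemma 1 to the $X$-marginals. If $d=d_Y$, then $q(x,\cdot)$ is a nonnegative combination of $G$ SAL densities for almost every $x$. Let $e_G(x)$ be the squared Hellinger distance from $p(x,\cdot)$ to the set of all such combinations. It is measurable, being a continuous function of $\sqrt{p(x,\cdot)}\in L^2$.

By (C1) and Fubini's theorem, Lemma 1 applies to $p(x,\cdot)$ for a set of $x$ of positive measure. Hence

$$G^sE_G(p)\ge\int\inf_{M\ge1}M^se_M(x)\,dx>0.$$

This proves (a). ∎

### A.2. Proof of Theorem 1(b)

#### Step 1: reduction to one Gaussian

By (C2), $p$ is within $L^1$ distance $O(G^{-5})$ of a mixture of $\lfloor G^\varepsilon\rfloor$ Gaussians. Give each of them $\lfloor G^{1-\varepsilon}\rfloor$ components and use the convexity of $H^2$.

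Every Gaussian is the image of the standard one under an invertible, block lower triangular affine map of $(x,y)$. Such maps preserve $H$ and the family of unskewed components. It thus suffices to treat the standard Gaussian. We may also use unnormalized nonnegative combinations, because $H(p,q/\|q\|_1)\le2H(p,q)$.

#### Step 2: tame functions

Fix $\varepsilon\in(0,1)$, let $k\to\infty$, and put

$$\rho=k^{-\varepsilon},\qquad\tau=k^{-21},\qquad\omega(w)=\exp\{-(1+|w|^2)^{1/2}\}.$$

Write $A\lesssim B$ if $A\le(\log k)^CB$ for large $k$. The constant $C$ may depend on $\varepsilon$ and on other fixed quantities, such as the order of a derivative. It does not depend on $k$, on the point, or on the member of the family considered.

Call a family of smooth functions $h>0$, depending on $k$, *tame* if $h\lesssim\omega$ and $|\partial^jh|\lesssim h$ for every multi-index $j$. For the standard Gaussian density $\phi$, the function $\phi+\tau\omega$ is tame, as one sees by separating $|w|\le\log k$ from $|w|>\log k$. Let $h_X$ and $h_Y$ be this function in the two blocks. It suffices to approximate $h_X\otimes h_Y$.

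Let $g_\sigma$ be the $N(0,2\sigma^2I)$ density. The function $L_b=\int_0^\infty e^{-v}g_{b\sqrt v}\,dv$ is an unskewed SAL density with Fourier transform $(1+b^2|\xi|^2)^{-1}$.

For tame $h$, choose $b=(\log k)^{-C}$ so small that $b^2|\nabla^2h|\le h/2$ and $|\nabla\log h|\le1/(4b)$, where $\nabla^2$ is the Laplacian. Put $\nu=h-b^2\nabla^2h$. Then

$$h=L_b*\nu,\qquad\nu>0,\qquad|\partial^j\nu|\lesssim h,\qquad h(w')\le h(w)e^{|w-w'|/(4b)}. \tag{A.4}$$

Write $\sigma=b\sqrt v$. Since $|w|/(4b)\le|w|^2/(16\sigma^2)+v/4$, we have

$$|\partial^jg_\sigma(w)|e^{|w|/(4b)}\le C_je^{v/4}\sigma^{-|j|}g_{2\sigma}(w),\qquad e^{-v}e^{v/4}\,dv\lesssim\sigma e^{-\sigma^2}\,d\sigma. \tag{A.5}$$

#### Step 3: the case $d\ge4$

In this step, let $h,\nu,L$ be the tensor products of the corresponding functions in the two blocks. Draw $U_1,\dots,U_k$ independently from $\nu/\|\nu\|_1$, and put $q=k^{-1}\|\nu\|_1\sum_iL(\cdot-U_i)$. Then $\mathrm Eq=h$.

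Let $1<r<d/(d-2)\le2$. In a block of dimension $d'$, the function $L_1$ is $O(e^{-|w|})$ at infinity. Near zero it is $O(|w|^{2-d'})$ if $d'\ge3$, and at most logarithmic otherwise. Hence $\int L_b^re^{|w|/(4b)}\,dw\lesssim1$ in both blocks.

For independent centred variables and $1\le r\le2$, von Bahr and Esseen (1965) give $\mathrm E|\sum Z_i|^r\le2\sum\mathrm E|Z_i|^r$. With (A.4), this yields

$$\mathrm E|q(w)-h(w)|^r\lesssim k^{1-r}\int L(w-w')^r\nu(w')\,dw'\lesssim k^{1-r}h(w).$$

By (A.1), $H^2(h,q)\le\int|q-h|^rh^{1-r}$, so $\mathrm EH^2(h,q)\lesssim k^{1-r}$. Letting $r\uparrow d/(d-2)$ proves this case.

#### Step 4: decomposition into needles for $d\le3$

Consider one block, of dimension $1+m\le d$. Write its points as $w=(t,z)\in\mathbb R\times\mathbb R^m$.

A *needle* $T$ is a measurable family $(T_u)_{u\in\mathbb R}$ of positive multiples of unskewed SAL densities, with $\int\|T_u\|_1\,du<\infty$. Put $\hat T(\xi)=\int T_ue^{-i\xi u}\,du$, which is a function of $w$. Thus $\hat T(0)$ is a continuous mixture of SAL densities. The cost of making it discrete will be measured by

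$$\mathcal K(T\mid h)=\sup_\xi\,(1+|\xi|)^{4-m}\int\frac{|\hat T(\xi)|^2}{h}\,dw.$$

**Lemma 2.** *Let $h$ be tame on $\mathbb R^{1+m}$, and fix an integer $J\ge0$. There is a finite set of needles such that*

$$\Big\|h-\sum_T\hat T(0)\Big\|_1\lesssim\rho^{2J}+k^{-10},\qquad\sum_T\|T_u\|_1\lesssim e^{-|u|/2},\qquad\sum_T\mathcal K(T\mid h)^\gamma\lesssim\rho^{-m}.$$

*Proof.* For $z_0\in\rho\mathbb Z^m$ define

$$T^{z_0}_u(t,z)=\rho^m\nu(u,z_0)L_b(t-u,z-z_0).$$

Since $\nu\lesssim\omega$, these needles satisfy the second bound of the lemma.

*(i) The cost of one needle.* Expand $L_b$ into the $g_\sigma$. In the integral over $u$, either take absolute values directly or first integrate by parts three times. By (A.4), the derivatives of $\nu$ satisfy

$$\frac{|\partial_u^i\nu(u,z_0)|}{\sqrt{h(w)}}\lesssim e^{-|u|/2}e^{|w-(u,z_0)|/(4b)}.$$

By Young's inequality, $\int e^{-|u|/2}g_{2\sigma}(t-u,z-z_0)\,du$ has $L^2$ norm at most $C\sigma^{-m/2}$. Thus (A.5) and Minkowski's inequality give

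$$\Big\|\frac{\hat T^{z_0}(\xi)}{\sqrt h}\Big\|_2\lesssim\rho^m\int_0^\infty\sigma^{1-m/2}\min\Big\{1,\frac{(1+1/\sigma)^3}{|\xi|^3}\Big\}e^{-\sigma^2}d\sigma\lesssim\rho^m(1+|\xi|)^{-2+m/2}. \tag{A.6}$$

In particular $\mathcal K(T^{z_0}\mid h)\lesssim1$. If $m=0$, there is one needle and $\hat T(0)=h$, which proves the lemma. Assume from now on that $m\in\{1,2\}$.

*(ii) The error between the lines.* Put $Q=\sum_{z_0}\hat T^{z_0}(0)$ and $r(z)=\operatorname{dist}(z,\rho\mathbb Z^m)\le\rho$. We claim that

$$|\partial_t^i\partial_z^j(Q-h)(w)|\lesssim\rho^2r(z)^{-|j|}h(w)\qquad\text{if }r(z)\ge\tau. \tag{A.7}$$

The derivative on the left equals

$$\int_0^\infty e^{-v}\Big\{\rho^m\sum_{z_0}F(z_0)-\int F\Big\}dv,\qquad F(z')=\int\partial_u^i\nu(u,z')\,\partial_z^jg_\sigma(t-u,z-z')\,du.$$

For $\sigma\ge\rho$, Poisson summation and (A.4)–(A.5) bound the expression in braces by

$$C\rho^4\sum_{|j'|=4}\|\partial^{j'}F\|_1\lesssim\rho^4(1+1/\sigma)^4\sigma^{-|j|}e^{v/4}h(w).$$

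This range contributes $\lesssim\rho^{2-|j|}h(w)$.

For $\sigma<\rho$, treat the integral and the sum separately. Moving all derivatives onto $\nu$ gives $|\int F|\lesssim e^{v/4}h(w)$, which contributes $\lesssim\rho^2h(w)$. For the sum, use

$$\sum_{z_0}e^{-|z-z_0|^2/(16\sigma^2)}\le Ce^{-r(z)^2/(32\sigma^2)}.$$

Its contribution is then

$$\lesssim h(w)\int_0^\rho\rho^m\sigma^{1-m-|j|}e^{-r(z)^2/(32\sigma^2)}\,d\sigma\le Ch(w)\rho^2r(z)^{-|j|}\log\frac{e\rho}{r(z)},$$

where we used $\rho^m\sigma^{2-m}\le\rho^2$. This proves (A.7).

*(iii) A positive remainder.* Choose $\kappa=\rho^2(\log k)^C<1$ such that $|Q-h|\le\kappa h/2$ wherever $r(z)\ge\tau$. Put $R=h-(1-\kappa)Q$. On that region,

$$\kappa h/2\le R\le2\kappa h,\qquad|\partial_t^i\partial_z^jR|\lesssim r(z)^{-|j|}\kappa h. \tag{A.8}$$

Take a Whitney decomposition of $\mathbb R^m\setminus\rho\mathbb Z^m$ (Stein, 1970, Chapter VI). It consists of cubes $B$, with centres $z_B$ and sides $r_B$, whose $9/8$-dilates $B^*$ have bounded overlap and satisfy $cr_B\le r(z)\le Cr_B$ on $B^*$.

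Let $\psi_B$ be the product of the bumps $e^{-1/(1-x^2)}1_{|x|<1}$, adapted to $B^*$, and put $\chi_B=\psi_B/\sum_{B'}\psi_{B'}$. We have $|\partial^j\psi_B|\le Cr_B^{-|j|}\psi_B\{1+\log(1/\psi_B)\}^{2|j|}$, and hence

$$|\partial^j\chi_B|\lesssim r_B^{-|j|}(\chi_B+\tau). \tag{A.9}$$

Put $l=2\log(1/\tau)$ and $\Omega=\{z:r(z)\ge C\tau,\ |z|\le l\}$. Keep only the cubes for which $B^*$ meets $\Omega$. There are $\lesssim\rho^{-m}$ of them, and $r(z)\ge\tau$ on each $B^*$ if $C$ is large. Define

$$R_B(t,z)=\chi_B(z)R(t,z)+\tau\kappa\,h(t,z_B)\,\omega\Big(\frac{z-z_B}{r_B}\Big),\qquad h_B(t,z')=\frac{R_B(t,z_B+r_Bz')}{\kappa}.$$

Since $r_B\le C\rho\le b$, (A.4) and (A.8) give $R_B\le3\kappa h$.

The functions $h_B$ form a tame family. They are positive, and $h_B\lesssim\omega$. By (A.8) and (A.9), every derivative of the first term of $h_B$ is $\lesssim(\chi_B+\tau)h$ on $\mathbb R\times B^*$ and vanishes elsewhere. On that set, $\chi_Bh$ and $\tau h$ are bounded by constant multiples of the first and second terms of $h_B$, respectively. Every derivative of the second term is $\lesssim$ that term.

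Keep only the needles with $|z_0|\le l$. The discarded needles have total mass $\lesssim\tau$, as do the second terms of the $R_B$. Off $\mathbb R\times\Omega$, the mass of $h$ is $\lesssim\tau/\rho$. By (A.6) and the Cauchy–Schwarz inequality, the mass of $Q$ there is $\lesssim(\tau/\rho)^{1/2}$. Consequently

$$\Big\|h-(1-\kappa)\sum_{|z_0|\le l}\hat T^{z_0}(0)-\sum_BR_B\Big\|_1\lesssim k^{-10}. \tag{A.10}$$

*(iv) Induction on $J$.* For $J=0$, take no needles. For $J\ge1$, apply the case $J-1$ to the tame family $(h_B)$. Turn each resulting needle $T'$ into the needle

$$T_u(t,z)=\kappa\,T'_u\big(t,(z-z_B)/r_B\big),$$

and add the needles $(1-\kappa)T^{z_0}$ with $|z_0|\le l$.

This transformation multiplies $L^1$ norms by $\kappa r_B^m$, and $\sum_B\kappa r_B^m\lesssim\rho^2$. With (A.10), the first two bounds of the lemma follow. For the third, $R_B\le3\kappa h$ gives

$$\mathcal K(T\mid h)\le3\kappa\,\mathcal K(T\mid R_B)=3\kappa^2r_B^m\,\mathcal K(T'\mid h_B)\lesssim\rho^{4+m}\mathcal K(T'\mid h_B).$$

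Therefore

$$\sum_T\mathcal K(T\mid h)^\gamma\lesssim\rho^{-m}+\rho^{-m}\rho^{(4+m)\gamma}\rho^{-m}.$$

Finally,

$$\gamma=\frac1{6-d}\ge\frac1{5-m}\ge\frac m{4+m},$$

the last inequality being equivalent to $(m-2)^2\ge0$. Hence the sum is $\lesssim\rho^{-m}$. ∎

#### Step 5: making the needles discrete

Apply Lemma 2 with $J=\lceil5/\varepsilon\rceil$ to $h_X$ and $h_Y$, and now write $h=h_X\otimes h_Y$. For a pair $(T,T')$ of needles, one from each block, put

$$\mathcal K=\mathcal K(T\mid h_X)\,\mathcal K(T'\mid h_Y),\qquad N=k\mathcal K^\gamma.$$

Summed over all pairs, $\sum\mathcal K^\gamma\lesssim\rho^{-4}$.

We use a randomly shifted Frolov lattice (Frolov, 1976; Ullrich, 2017). Let

$$\Gamma_N=\sqrt N\,\{(i+j\sqrt2,\ i-j\sqrt2):i,j\in\mathbb Z\}.$$

Its nonzero points satisfy $|\xi_1\xi_2|\ge N$. An axis-parallel rectangle of area less than $N$ therefore contains at most one lattice point.

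Consider the region where $2^i\le1+|\xi_1|<2^{i+1}$ and $2^j\le1+|\xi_2|<2^{j+1}$. It contains no nonzero point of $\Gamma_N$ if $2^{i+j+2}\le N$, and at most $C2^{i+j}/N$ points otherwise. Since $s\ge2$, summation gives, for every $N>0$,

$$\sum_{\xi\in\Gamma_N\setminus\{0\}}(1+|\xi_1|)^{-s}(1+|\xi_2|)^{-s}\le CN^{-s}\log(2+N). \tag{A.11}$$

Let $\Lambda_N$ be the lattice of vectors whose inner product with every point of $\Gamma_N$ lies in $2\pi\mathbb Z$. Its fundamental cell has area $|\Lambda_N|=C/N$. Independently for each pair, draw $U$ uniformly from this cell and put

$$q_{T,T'}=|\Lambda_N|\sum_{(u,u')\in\Lambda_N+U}T_u\otimes T'_{u'}.$$

Its mean is $\hat T(0)\otimes\hat T'(0)$. By Parseval's identity on $\mathbb R^2/\Lambda_N$, its variance at almost every $(x,y)$ is

$$\sum_{\xi\in\Gamma_N\setminus\{0\}}|\hat T(\xi_1)(x)|^2\,|\hat T'(\xi_2)(y)|^2.$$

Let $\tilde q=\sum q_{T,T'}$. In both blocks $4-m\ge s$. Independence, (A.11) and the identity $1-s\gamma=\gamma$ give

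$$\mathrm E\int\frac{(\tilde q-\mathrm E\tilde q)^2}{h}\lesssim\sum\mathcal KN^{-s}=k^{-s}\sum\mathcal K^\gamma\lesssim k^{-s+4\varepsilon}.$$

Obtain $q$ from $\tilde q$ by keeping the terms with $|u|,|u'|\le20\log k$. Their expected number is $\lesssim\sum N\lesssim k^{1+4\varepsilon}$. By Lemma 2, both $\mathrm E\|\tilde q-q\|_1$ and $\|\mathrm E\tilde q-h\|_1$ are $\lesssim k^{-10}$.

For $e=e_1+e_2$ we have $\min(|e|,e^2/h)\le4e_1^2/h+2|e_2|$. Apply this with $e=q-h$ and $e_1=\tilde q-\mathrm E\tilde q$. By (A.1), $\mathrm EH^2(h,q)\lesssim k^{-s+4\varepsilon}$.

Markov's inequality now gives a realization with $\lesssim k^{1+4\varepsilon}$ components and $H^2(h,q)\lesssim k^{-s+4\varepsilon}$. Since $\varepsilon$ is arbitrary, (b) follows. ∎

### A.3. Proof of Proposition 1

Let $g$ be a positive multiple of a Gaussian density on $\mathbb R^d$. Then $\nabla^2g\le-c$ on a cube around its mode. Away from its pole, $\nabla^2L_b=b^{-2}L_b>0$. A nonnegative combination $q$ of translates of such kernels is therefore subharmonic away from its poles.

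Divide the cube into between $2G$ and $CG$ equal subcubes, with side $l$ and corners $w_j$. Fix a nonzero $\zeta\ge0$ in $C_c^\infty((0,1)^d)$. Let $\Psi$ be the sum of $(\nabla^2\zeta)((w-w_j)/l)$ over the pole-free subcubes. As in (A.3), $\int\Psi(q-g)\ge cl^2$. Then (A.2) gives $H^2(g,q)\ge cG^{-4/d}$. Pass to the CWM as at the end of Appendix A.1. ∎

### A.4. Proof of Proposition 2

After an affine change of variables, each factor of a component is $\mathrm E\,\phi(\cdot;V\alpha,VI)$. Either $V$ is exponential, or $V$ is inverse gamma and $\alpha=0$. At an $L^1$ cost of $O(t)$, condition on $t^C\le V\le t^{-C}$ and $|\alpha|^2V\le C\log(1/t)$. Cover this range by $O(\log(1/t))$ intervals $[v_0,2v_0)$.

On the complex disc $|v-3v_0/2|\le v_0$, the map $v\mapsto\phi(\cdot;v\alpha,vI)$ is analytic with values in $L^1$. Its norm there is at most $Ce^{Cv_0|\alpha|^2}\le t^{-C}$. Its Taylor polynomial of degree $M=\lceil C'\log(1/t)\rceil$ therefore has error at most $t$ on $[v_0,2v_0]$.

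By Carathéodory's theorem, the law of $V$ on each interval can be replaced by $M+1$ atoms with the same moments up to degree $M$. Each factor is thus within $O(t)$ of a mixture of $O(\log^2(1/t))$ Gaussians. Multiplying the two factors proves the claim. ∎

### A.5. Preliminaries for Theorems 2 and 3

In either model,

$$\|\nabla_\theta f_\theta\|_1\le S(\theta)^C,\qquad|\nabla_\theta\log f_\theta(w)|\le\{S(\theta)+|w|+1/\Delta(\theta,w)\}^C. \tag{A.12}$$

For the first bound, differentiate under the integral in (1). The Gaussian derivatives have $L^1$ norm at most $S^C(v^{-1/2}+v^{1/2})$, and the derivative in $\beta$ adds the factor $\mathrm E_\theta|X^*|\le S^C$. The second bound follows from (2) and $|K_\nu'(u)|/K_\nu(u)\le C(1+1/u)$.

Put $\mathcal R_n(q)=\ell_n(q)-\ell_n(p)$ and $B_n=\{|w|\le n^{2/\iota}\}$. By (C1), the event $\mathcal E_n$ that all observations lie in $B_n$ has probability tending to one.

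**Lemma 3.** *Under (C1) and (C2), there are constants $a_1,a_2$ and mixtures $q_n$, with $G_n\le n^\gamma+1$ components of size at most $n^{a_1}$, for which the following holds. Let $\mathcal N_n$ consist of the mixtures obtained from $q_n$ by moving each $\theta_g$ by at most $n^{-a_2}$ and replacing $\pi$ by $(1-1/n)\pi+\pi'/n$, where $\pi'$ is any probability vector. Then*

$$\sup_{q\in\mathcal N_n}\mathrm E\big[1_{\mathcal E_n}\{-\mathcal R_n(q)\}_+\big]\le n^{\gamma+o(1)}.$$

*Proof.* Theorem 1(b) gives an unskewed SALCWM with at most $n^\gamma$ components and squared Hellinger error at most $t_n=n^{\gamma-1+o(1)}\ge1/n$. We first remove its components of large size.

Each component is the law of $w_0+MU$. Here $U$ consists of two independent, centred, unskewed SAL vectors with identity scale, and $M$ is block lower triangular. The size of the component is at most a fixed power of $2+|w_0|+\|M\|+\|M^{-1}\|$. If one of these three norms exceeds $R$, the component gives probability at least $1/2$ to a set of $p$-probability at most $CR^{-c}$:

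- If $|w_0|>R$, take $\{|w|\ge R\}$ and use the symmetry of $U$.
- If $\|M\|>R$, some projection has density at most $C/R$ by (3). Take $\{|w|\ge cR\}$.
- If $\|M^{-1}\|>R$, some projection has variance below $R^{-2}$. Take the slab of width $4/R$ around its mean. By (C1), its $p$-probability is at most $Cr^{-\iota}+Cr^{d_X+d_Y-1}/R$ for every $r>0$.

Let $R$ be a large fixed power of $n$. The union of these sets then has $p$-probability at most $1/n$. By (A.1), the components concerned have total weight $O(t_n)$. Delete them and renormalize.

Next add, with weight $1/n$, an unskewed component with $\mu=0$, $\beta=0$ and both scale matrices equal to $n^{4/\iota}I$. In the contaminated model, set every $\delta$ to $1/n$ and every $\eta$ to $2$. Call the result $q_n$.

For large $a_2$, (A.12) gives $H^2(p,q)\le Ct_n$ on $\mathcal N_n$. Restricting (1) to $1\le v\le2$ in the added component shows that $q\ge n^{-C}p$ on $B_n$.

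Put $u=\sqrt{q/p}$. On $B_n$ we have $u\ge n^{-C}$, so

$$-2\log u\le2(1-u)+C(1-u)^2\log n.$$

Under $p$, $\mathrm E(1-u)=H^2/2$ and $\mathrm E(1-u)^2\le H^2$. The expectation in the lemma is therefore at most $C(nt_n\log n+\sqrt{nt_n})$. ∎

### A.6. Proof of Theorem 2

We use a discretization and union bound in the manner of Barron and Cover (1991). Work on $\mathcal E_n$, and let $q$ be admissible with $G$ components. Round its component parameters to a grid of mesh $n^{-C}$. Round its weights up to multiples of $n^{-2}$ and renormalize. For large $C$, (A.12) shows that the resulting mixture $q'$ satisfies

$$\ell_n(q')\ge\ell_n(q)-2,\qquad\|q-q'\|_1\le3/n.$$

The mixture $q'$ belongs to a deterministic set of at most $e^{C_1G\log n}$ densities. For each of them, $\mathrm Ee^{\mathcal R_n(q')/2}\le e^{-nH^2(p,q')/2}$. Apply Markov's inequality and take a union bound over $q'$ and $G$. With probability tending to one, every admissible $q$ then satisfies

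$$\mathcal R_n(q)\le-\tfrac12nH^2(p,q)+C_2G\log n.$$

Since $p$ is bounded, for every fixed $\theta$ we have

$$\mathrm P\{W\in B_n,\ \Delta(\theta,W)<n^{-a}\}\le Cn^{2(d_X+d_Y)/\iota-a}.$$

For large $a$, the mixture $q_n$ of Lemma 3 is therefore admissible with probability tending to one. Compare the penalized likelihoods of $\hat q$ and $q_n$. By Lemma 3, for every $\varepsilon'>0$ and with probability tending to one,

$$\tfrac12nH^2(p,\hat q)+(\lambda_n-C_2\log n)\hat G\le n^{\gamma+\varepsilon'}. \tag{A.13}$$

If $\hat G<n^{\gamma-\varepsilon}$, Theorem 1(a) bounds the left side below by $cn^{\gamma+s\varepsilon}-C_2n^\gamma\log n$. This contradicts (A.13) when $\varepsilon'<s\varepsilon$, and proves (a).

For (b), take $C_0=2C_2$. Then (A.13) gives the required upper bounds on $\hat G$ and $H^2(p,\hat q)$. The inequality $H^2(p,\hat q)\ge c\hat G^{-s}$ turns each of them into the required lower bound on the other. ∎

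### A.7. Proof of Theorem 3

Let $\Pi_G$ be the prior given $G$ components, with uniform weights. Define

$$Z_G(t)=\int_{H^2(p,q)\ge t}e^{\mathcal R_n(q)}\,d\Pi_G(q),\qquad Z_G=Z_G(0).$$

*A lower bound.* By (4), $\Pi_{G_n}(\mathcal N_n)\ge e^{-CG_n\log n}$. Apply Jensen's inequality to the prior conditioned on $\mathcal N_n$, followed by Lemma 3 and Markov's inequality. For every $\varepsilon'>0$,

$$\mathrm P\{Z_{G_n}\ge\exp(-n^{\gamma+\varepsilon'})\}\to1. \tag{A.14}$$

*An upper bound.* We adapt the summability argument of Walker (2004). By (A.12), each shell $\{2^j\le S<2^{j+1}\}$ can be divided into at most $(n2^j)^C$ cells of $L^1$ diameter at most $1/n$. By (4), the shell has prior mass at most $C2^{-cj}$. For a fixed $r\in(1/2,1)$ close enough to one, Hölder's inequality gives

$$\sum_{\rm cells}\varpi({\rm cell})^r\le\sum_j(n2^j)^{C(1-r)}(C2^{-cj})^r\le n^C.$$

Divide the simplex of weights as well. For $G\le n$, this partitions the $G$-component mixtures into sets $A$ of $L^1$ diameter at most $2/n$, with $\sum_A\Pi_G(A)^r\le e^{CG\log n}$.

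Suppose that $A$ contains a mixture with $H^2(p,q)\ge t$. Every average $\bar q$ of members of $A$ then has $H^2(p,\bar q)\ge t/2-2/n$. The arithmetic–geometric mean inequality gives

$$\int\bar q^{\,r}p^{1-r}\le(2r-1)+(2-2r)\int\sqrt{p\bar q}=1-(1-r)H^2(p,\bar q).$$

Now $\int_Ae^{\mathcal R_n}\,d\Pi_G=\Pi_G(A)\prod_i\bar q_i(W_i)/p(W_i)$. Here $\bar q_i$ is the predictive density given $W_1,\dots,W_{i-1}$ under the prior restricted to $A$, and so it is an average of members of $A$. Take $r$th powers, condition successively, and sum over $A$. This yields

$$\mathrm E\,Z_G(t)^r\le\exp(CG\log n-cnt),\qquad G\le n. \tag{A.15}$$

*Part (a).* We may take $\varepsilon$ small. By (A.14) and the lower bound on $\Pi(G_n)$, the posterior denominator exceeds $\exp(-n^{\gamma+\varepsilon/2})$ with probability tending to one.

The posterior numerator of $\{G>n^{\gamma+\varepsilon}\}$ has expectation at most $C\exp(-cn^{\gamma+\varepsilon})$. By (A.15), the numerator of $\{G\le n^{\gamma+\varepsilon},\ H^2\ge n^{\gamma-1+2\varepsilon}\}$ is at most $\exp(-cn^{\gamma+2\varepsilon})$ with probability tending to one. The posterior therefore concentrates on

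$$G\le n^{\gamma+\varepsilon},\qquad H^2(p,q)\le n^{\gamma-1+2\varepsilon}.$$

On this set, Theorem 1(a) gives $G\ge cn^{\gamma-2\varepsilon/s}$ and $H^2(p,q)\ge cn^{\gamma-1-s\varepsilon}$. As $\varepsilon$ is arbitrary, (a) follows.

*Part (b).* Let $M$ be the concentration parameter. Consider a partition of the observations into $b\le G\le n$ blocks of sizes $n_1,\dots,n_b$. Its prior probabilities under the Dirichlet process and under $\Pi_G$ are, respectively,

$$\frac{M^b\,\Gamma(M)\prod_j(n_j-1)!}{\Gamma(M+n)}\qquad\text{and}\qquad\frac{G!}{(G-b)!}\,\frac{(G-1)!\prod_jn_j!}{(n+G-1)!}.$$

Their ratio is $e^{O(G\log n)}$, uniformly over such partitions. Given the partition, the marginal likelihood is the same under both priors. The Dirichlet process posterior numerator of the event "at most $G$ clusters" is therefore $e^{O(G\log n)}Z_G$.

Taking $G=G_n$ and using (A.14), the denominator exceeds $\exp(-n^{\gamma+\varepsilon'})$ with probability tending to one, for every $\varepsilon'>0$.

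Next take $G=\lfloor n^{\gamma-\varepsilon}\rfloor$. Theorem 1(a) gives $Z_G=Z_G(cn^{\gamma-1+s\varepsilon})$. By (A.15), the numerator for at most $G$ clusters is below $\exp(-cn^{\gamma+s\varepsilon})$ with probability tending to one.

Finally, the prior number of clusters is a sum of independent Bernoulli variables with means $M/(M+i-1)$, $i\le n$. It therefore exceeds $G$ with probability at most $n^Ce^{-G}$. The numerator for more than $n^{\gamma+\varepsilon}$ clusters thus has expectation at most $n^C\exp(-n^{\gamma+\varepsilon})$. Choosing $\varepsilon'<\min(\varepsilon,s\varepsilon)$ completes the proof. ∎
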